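# Computing complex eigenvalues in a quantum computer with and without conjugate eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum phase estimation attaches eigenvalues to a superposition of eigenvectors. For diagonalizable matrices with complex eigenvalues, Shao proposed starting from a state $\sum_j\beta_j|E_j\rangle|\overline E_j\rangle$, in which each eigenvector is paired with its complex conjugate. We ask what the conjugate register is needed for, and show that it decides the dependence on the error $\delta$ of the output state. Let the matrix be block-encoded, let $\kappa$ bound the condition number of its eigenvectors, and let $\epsilon$ be the precision of the eigenvalues. With the conjugate register, $(\kappa^2/\epsilon)\,\mathrm{polylog}(\kappa/\epsilon\delta)$ queries suffice, with no gap assumption. Without it, $\epsilon^{-1}\delta^{-1+o(1)}$ queries are necessary for every fixed $\kappa>1$ and $\epsilon\le1/50$, in dimension polynomial in $1/\delta$. Unconjugated copies of the eigenvector are no substitute if they must be returned intact: the number of copies times the number of queries is then $\Omega(\delta^{-1/8})$. The algorithm rests on a differential equation solver that tolerates unstable modes absent from the solution. It also gives complexity $\widetilde O(\kappa/\epsilon)$ whenever the eigenvalues present in the input are real, wherever the others lie.

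## 1 Introduction

For a Hermitian matrix, quantum phase estimation (QPE) maps $\sum_j\beta_j|E_j\rangle$ to $\sum_j\beta_j|\tilde\lambda_j\rangle|E_j\rangle$. The precision $\epsilon$ of the estimates is expensive, but the error $\delta$ of the output state is cheap, since it enters the cost only through $\log(1/\delta)$. This matters whenever QPE is called many times inside a larger computation.

Shao [1] studied the same map for diagonalizable matrices. For real spectra he replaced Hamiltonian simulation by a differential equation solver. For complex spectra he assumed an input of the form $\sum_j\beta_j|E_j\rangle|\overline E_j\rangle$. This may look like a device of one particular algorithm. Is it needed? Would a second copy of $|E_j\rangle$ do as well? To compare these inputs, we consider the following problem.

**Problem 1 (type $(p,r)$).** Let $p\ge1$, $r\ge0$, $\kappa\ge1$ and $\epsilon,\delta\in(0,1)$. Let $M$ be an $n\times n$ matrix with $\|M\|\le1$ and eigenvalues $\lambda_j$. Suppose its unit eigenvectors $|E_j\rangle$ form a matrix $E$ with $\|E\|\|E^{-1}\|\le\kappa$. Put $|V_j\rangle=|E_j\rangle^{\otimes p}|\overline E_j\rangle^{\otimes r}$. We are given a unitary $U_M$ with top-left block $M$, and a unitary $U_\phi$ that prepares $|\phi\rangle=\sum_j\beta_j|V_j\rangle$. Prepare a state within Euclidean distance $\delta$ of
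$$\frac1Z\sum_j\beta_j|g_j\rangle|V_j\rangle. \tag{1}$$
Here $Z$ is a normalization factor. Each $|g_j\rangle$ is a unit vector of a label register and the work space, and its label is supported on numbers within $\epsilon$ of $\lambda_j$.

The types in [1] are $(1,0)$ and $(1,1)$. The vectors $|g_j\rangle$ may depend on the whole instance. A query is a controlled call to either oracle, or to its inverse, transpose or complex conjugate. The algorithm must work for every choice of the oracles.

We treat algorithms as unitary circuits. By Uhlmann's theorem, an algorithm with measurements and trace-distance error $\delta^2/2$ can be purified into one with error $\delta$. The notation $\widetilde O$ hides only polylogarithmic factors, including those in $1/\delta$.

### 1.1 Our results

The first result is that one conjugate register makes $\delta$ cheap again.

**Theorem 1 (Informal of Theorem 6(b)).** *If $r\ge1$, Problem 1 can be solved with $\widetilde O(\kappa^2/\epsilon)$ queries.*

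The dependence stated in [1] is $\kappa^6/\epsilon^3$. Its proof has a gap, which we explain in Section 2.1. The Kronecker sum used there has non-real eigenvalues, although the input does not involve them. We show that such eigenvalues can be made harmless.

**Theorem 2 (Informal of Theorem 6(a) and Proposition 10).** *Suppose that $\lambda_j$ is real whenever $\beta_j\ne0$. Then type $(1,0)$ can be solved with $\widetilde O(\kappa/\epsilon)$ queries. For $5\le\kappa\le1/(2\epsilon)$ and $\delta\le1/4$, this is optimal up to logarithmic factors.*

The other eigenvalues may be arbitrarily close to those in the input. The same method solves differential equations with unstable modes, provided the actual solution stays bounded for a logarithmically longer time (Corollary 8).

The last result shows that no algorithm makes $\delta$ cheap without the conjugate register.

**Theorem 3 (Informal of Theorems 12 and 13).** *Fix $\kappa>1$, and let $\epsilon\le1/50$ and $\delta\to0$. In dimension polynomial in $1/\delta$, type $(1,0)$ requires $\epsilon^{-1}\delta^{-1+o(1)}$ queries. An algorithm for type $(p,0)$ that makes $q$ queries must have $pq=\Omega(\delta^{-1/8})$.*

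So for fixed $p$, $r$, $\kappa>1$ and $\epsilon\le1/50$, Problem 1 has query complexity $\mathrm{polylog}(1/\delta)$ in all dimensions **if and only if $r\ge1$**. The lower bounds allow queries to $\overline{U_M}$ and $\overline{U_\phi}$. What helps is therefore the pairing of the eigenvectors, and access to conjugated data cannot replace it.

### 1.2 Related works

When all eigenvalues are real, Shao and Liu [2] improved [1] to $\widetilde O(\kappa/\epsilon)$. Low and Su [3] obtained $O(\kappa/\epsilon)$ for estimating a real eigenvalue from its eigenvector, again for real spectra. Alase and Karuvade [4] treat spectra on known curves. Theorem 2 restricts only the input state.

For complex spectra, the algorithms of [5, 6] return classical estimates, and the cost in [6] is exponential in the number of eigenvectors involved. Dalzell and Su [7] implement spectral projections coherently, assuming a spectral gap. They also point out an obstruction to polynomial approximation in the complex plane. Theorem 3 applies to all algorithms and all choices of labels. We know of no earlier lower bound of this kind for Problem 1.

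The differential equation solver in [8] requires eigenvalues with non-positive real parts. The cost in [9] grows with $\sup_t\|e^{tM}\|$. Without a promise on the solution, unstable modes force exponential cost [10].

Several ideas come from elsewhere.

- Stabilizing an ill-posed problem by a prescribed bound and least squares goes back to John [11] and Miller [12]. Terminal conditions for unstable recurrences appear in Olver [13].
- Tapering the clock of QPE is standard [14].
- Our lower bounds use a higher-order hybrid argument [15], in the spirit of the polynomial method [16].
- The forced appearance of the Cauchy–Riemann equations has a relative in the work of Johnson and Williams on commutators [17].
- Conjugate states are known to give exponential advantages in learning [18], by a different mechanism.

### 1.3 Organization of the paper

Section 2 gives the algorithm and Section 3 proves the lower bounds. Appendix A constructs the clock window.

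## 2 Inputs that only involve real eigenvalues

### 2.1 Main idea

Following [1], define
$$K_1=\frac{M\otimes I+I\otimes\overline M}{2},\qquad K_2=\frac{M\otimes I-I\otimes\overline M}{2i}. \tag{2}$$
On $|E_j\rangle|\overline E_j\rangle$ these matrices have the real eigenvalues $\operatorname{Re}\lambda_j$ and $\operatorname{Im}\lambda_j$. So one would like to solve $d\mathbf x/dt=iK_a\mathbf x$ and Fourier transform the time register.

However, $K_1$ also has the eigenvalues $(\lambda_j+\overline\lambda_l)/2$ for $j\ne l$. Section 3 of the arXiv version of [1] bounds the inverse of the time-stepping matrix by a lemma of [8], and these eigenvalues violate its hypothesis. Already for $M=\mathrm{diag}(0,i)$, that inverse has norm exponential in $1/\epsilon$.

We make two changes. First, we damp the solution, so that it is negligible at the final time. Second, we add equations saying that it vanishes there. The system becomes overdetermined and almost consistent. Every decaying mode is controlled by the initial condition, and every growing mode by the final one. The algorithm never has to decide which modes are which.

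Real and imaginary parts are estimated together, using two time variables.

### 2.2 Error analysis

Let $d\in\{1,2\}$ and $\mathcal B=\{0,\ldots,N-1\}^d$. Let $e_a$ be the unit vector of the $a$-th axis.

**Lemma 4.** *Let $z_1,\ldots,z_d\in\mathbb C$ be arbitrary. For $y\in\mathbb C^{\mathcal B}$, put*
$$\rho^2=|y_0|^2+\sum_{a}\Big(\sum_{t_a\ge1}|y_t-z_ay_{t-e_a}|^2+\sum_{t_a=N-1}|y_t|^2\Big).$$
*If $d=1$, then $\|y\|\le N\rho$. If $d=2$ and $N\ge2$ is a power of two, then $\|y\|\le3N(\log_2N)\rho$.*

*Proof.* Suppose that $|z_a|>1$ for some $a$. Then $|y_{t-e_a}|\le|y_t|+|y_t-z_ay_{t-e_a}|$. Iterate backwards along each line parallel to $e_a$. By Cauchy–Schwarz, every entry on the line is at most $\sqrt N\rho_{\rm line}$, where $\rho_{\rm line}^2$ collects the terms of $\rho^2$ that belong to this line and direction. Hence $\|y\|\le N\rho$.

Now suppose that all $|z_a|\le1$. For $d=1$, iterate forwards from $y_0$ in the same way. For $d=2$, let $Q(u,v)$ be the norm of $y$ on $[0,u)\times[0,v)$. Forward iteration gives $|y_{t+ue_1}|\le|y_t|+\sqrt u\,\rho_{\rm line}$. So the norm on $[u,2u)\times[0,v)$ is at most $Q(u,v)+u\rho$, and
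$$Q(2u,v)\le\sqrt2\,Q(u,v)+u\rho .$$
The same holds for the other axis. Therefore
$$\frac{Q(2u,2u)}{2u}\le\frac{Q(u,u)}u+\frac{1+\sqrt2}{2}\rho .$$
Since $Q(1,1)\le\rho$, induction gives the claim. ∎

Let $A_a,B_a$, for $a\le d$, be matrices that have block-encodings with constant normalization. Assume that one matrix $S$ with $\|S\|\|S^{-1}\|\le\chi$ diagonalizes all of them. Assume also that the eigenvalues of each $A_a$ have modulus at least $1/2$. Let $T\ge1$, and let $N\ge2$ be a power of two. Define the rectangular matrix $D$ that sends a family of vectors $(y_t)_{t\in\mathcal B}$ to the list
$$y_0,\qquad A_ay_t-e^{-1/T}B_ay_{t-e_a}\ \ (t_a\ge1),\qquad y_t\ \ (t_a=N-1), \tag{3}$$
where $a=1,\ldots,d$. It has a block-encoding with constant normalization that uses $O(1)$ calls to those of $A_a,B_a$.

We use the least-squares solver of [19, Corollary 31], applied to the Hermitian dilation. Its input is a block-encoded contraction $D$ with nonzero singular values at least $1/\Gamma$, and a unitary preparing a state $\mathbf b$ whose projection on the range of $D$ has norm at least $1/2$. It prepares the normalized vector $D^+\mathbf b$ to error $\eta$ with $\Gamma\,\mathrm{polylog}(\Gamma/\eta)$ queries.

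**Proposition 5.** *Let $\mathbf b=(\phi_0,0,\ldots,0)$ for a preparable unit vector $\phi_0$. Let $\Gamma=6\chi N\log_2N$ and $\eta\le1/4$. Suppose that $\hat y\neq0$ satisfies*
$$\|D\hat y-\mathbf b\|\le\eta\|\hat y\|/\Gamma .$$
*Then $\hat y/\|\hat y\|$ can be prepared to error $3\eta$ with $\chi N\,\mathrm{polylog}(\chi N/\eta)$ queries.*

*Proof.* Conjugating by $S$ splits $D$ into scalar systems. Dividing the middle rows by the eigenvalues of $A_a$ gives the form in Lemma 4, and loses a factor of at most $2$. Hence $\|y\|\le\Gamma\|Dy\|$ for every $y$.

In particular $D$ is injective, so
$$\|D^+\mathbf b-\hat y\|=\|D^+(\mathbf b-D\hat y)\|\le\eta\|\hat y\|.$$
The residual $\varrho=\|D\hat y-\mathbf b\|$ satisfies $\varrho\le\eta\|D\hat y\|\le\eta(1+\varrho)$. Thus $\varrho\le1/3$, and the solver applies. Normalizing costs an error of $2\eta$, and the solver adds $\eta$. ∎

### 2.3 Main results

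We consider two cases.

- **(a)** The type is $(1,0)$, and $\lambda_j\in\mathbb R$ whenever $\beta_j\neq0$. Take $d=1$, $K_1=M$ and $\chi=\kappa$.
- **(b)** The type has $r\ge1$. Take $d=2$, and let the matrices (2) act on one plain and one conjugated register. They are diagonalized by $E\otimes\overline E$, so take $\chi=\kappa^2$.

In both cases $\|K_a\|\le1$. Whenever $\beta_j\neq0$, we have $K_a|V_j\rangle=x_{ja}|V_j\rangle$ with $x_{ja}\in[-1,1]$.

Put $\ell=C\log(2\kappa/\epsilon\delta)$ for a large constant $C$, and $T=\lceil\ell/\epsilon\rceil$. Let $N$ be the least power of two with $N\ge\ell T$. Lemma 17 in Appendix A gives a window $\tilde w$ that is within a factor $3$ of $e^{-|t|/T}$ and has a rapidly decaying Fourier transform.

**Algorithm 1: Quantum eigenvalue estimation with a terminal condition**

1. Add $d$ sign qubits with basis $|s\rangle$, $s\in\{\pm1\}^d$, and Pauli operators $Z_a|s\rangle=s_a|s\rangle$. Set
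$$A_a=I-\tfrac i2Z_a\otimes K_a,\qquad B_a=I+\tfrac i2Z_a\otimes K_a,\qquad\phi_0=|+\rangle^{\otimes d}|\phi\rangle .$$
Run the solver of Proposition 5.
2. For each axis, use post-selection to multiply $|s_a,t_a\rangle$ by $\tilde w(t_a)e^{t_a/T}/3$. Use the factor $0$ instead when $(s_a,t_a)=(-1,0)$. On failure, restart.
3. Encode $(s_a,t_a)$ as $s_at_a \bmod 2N$, and apply the inverse Fourier transform. Read its register as a frequency $\omega_a\in[-\pi,\pi)$.
4. Compute $\tilde x_a=2\tan(\omega_a/2)$ to accuracy $\epsilon/10$, or set $\tilde x_a=0$ if $|\omega_a|>2$. The label is $\tilde x_1$ in case (a) and $\tilde x_1+i\tilde x_2$ in case (b).

**Theorem 6.** *Algorithm 1 solves Problem 1 with $\widetilde O(\kappa/\epsilon)$ queries in case (a), and with $\widetilde O(\kappa^2/\epsilon)$ queries in case (b).*

*Proof.* Each $|V_j\rangle$ is $|E_j\rangle$ tensored with a unit vector. So for arbitrary vectors $a_j$,
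$$\|E^{-1}\|^{-2}\sum_j\|a_j\|^2\le\Big\|\sum_ja_j\otimes|V_j\rangle\Big\|^2\le\|E\|^2\sum_j\|a_j\|^2. \tag{4}$$

*Step 1.* Put $\theta_{ja}=2\arctan(x_{ja}/2)$ and
$$\hat y_t=2^{-d/2}e^{-\sum_at_a/T}\sum_{s,j}\beta_j\,e^{i\sum_as_at_a\theta_{ja}}|s\rangle|V_j\rangle .$$
This family has $\hat y_0=\phi_0$, and it annihilates the middle rows of (3). By (4), $\|\hat y_t\|\le\kappa e^{-\sum_at_a/T}$. Therefore
$$\|D\hat y-\mathbf b\|\le\kappa\sqrt{dN}\,e^{-(N-1)/T},\qquad\|\hat y\|\ge1.$$
For large $C$, Proposition 5 applies with $\eta$ equal to any fixed power of $\delta/2$. It prepares $\hat y$ at cost $\widetilde O(\chi/\epsilon)$.

*Step 2.* The nonzero multipliers lie in $[1/9,1]$. The discarded component at $(-1,0)$ equals the retained one at $(+1,0)$. So this step succeeds with probability bounded below by a constant, and $O(\log(2/\delta))$ attempts suffice. After the encoding in step 3, the ideal state is proportional to
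$$\sum_j\beta_j\bigotimes_{a=1}^d\Big(\sum_{|\tau|<N}\tilde w(\tau)e^{i\tau\theta_{ja}}|\tau\rangle\Big)\otimes|V_j\rangle .$$
Each vector in parentheses has the same norm, which is at least $1/3$.

*Steps 3 and 4.* Consider the frequencies whose distance from $\theta_{ja}$ on the circle exceeds $\epsilon/4$. By Lemma 17, they carry norm at most
$$3Te^{-T^2\epsilon^2/64}+12Te^{-N/T}.$$
All other frequencies have $|\omega_a|<1.18$. There the derivative of $2\tan(\omega/2)$ is below $1.5$, so $|\tilde x_a-x_{ja}|\le\epsilon/2$.

The ideal output is thus proportional to $\sum_j\beta_j|h_j\rangle|V_j\rangle$ with unit vectors $|h_j\rangle$. For large $C$, each $|h_j\rangle$ is within $\delta/(4\kappa)$ of an admissible $|g_j\rangle$. By (4), replacing $h_j$ by $g_j$ moves the normalized state by at most $\delta/2$. We choose the solver error and the failure probability small enough to contribute at most another $\delta/2$. ∎

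Apart from the solver, the algorithm uses Fourier transforms, arithmetic, and a precomputed table of $N$ rotation angles. So the gate count is also $\widetilde O(\chi/\epsilon)$, times the number of qubits on which the oracles act.

**Remark 7.** If $\kappa=1$, we can take $K_1=(M+M^\dagger)/2$ and $K_2=(M-M^\dagger)/2i$. The same proof then gives the familiar bound $\widetilde O(1/\epsilon)$ for normal matrices, with no conjugate register. So the condition $\kappa>1$ in Theorem 3 is necessary.

### 2.4 Unstable differential equations

Proposition 5 does not refer to the location of the spectrum, and so it also applies to other equations.

**Corollary 8.** *Let $M$ and $\kappa$ be as in Problem 1, and let $\mathbf x(t)=e^{tM}|\phi\rangle$. For an integer $T\ge1$, put $\nu^2=T^{-1}\sum_{t=0}^{T-1}\|\mathbf x(t)\|^2$. Suppose we know $g\ge1$ such that*
$$\|\mathbf x(t)\|\le g\nu\qquad\text{for }0\le t\le CT\log(2\kappa gT/\delta),$$
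*where $C$ is a sufficiently large absolute constant. Then the state proportional to $\sum_{t=0}^{T-1}|t\rangle\mathbf x(t)$ can be prepared to error $\delta$ with $\widetilde O(\kappa gT)$ queries.*

*Proof.* Take $d=1$ and $A_1=I$. Let $B_1$ be the Taylor polynomial of $e^M$ of degree $k=O(\log(2\kappa gT/\delta))$. It can be block-encoded with $k$ queries and normalization at most $e$. Let $N$ be the largest power of two in the promised time range, and put $\hat y_t=e^{-t/T}\mathbf x(t)$. Then
$$\nu\sqrt T/e\le\|\hat y\|\le g\nu\sqrt{T+1}.$$
The middle rows of (3) have residual at most $e\|\hat y\|/(k+1)!$. The terminal row has residual at most $eg\,e^{-(N-1)/T}\|\hat y\|$. So Proposition 5 applies, with $\eta$ polynomially small in $\delta/g$.

Multiply $|t\rangle$ by $e^{t/T-1}$ for $t<T$, and by $0$ otherwise. This succeeds with amplitude at least $1/(4g)$. Amplitude amplification completes the proof. ∎

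## 3 What if there is no conjugate register

### 3.1 Main idea

The output of a $q$-query circuit is close to a low-degree polynomial in $M$, on any ball of radius much smaller than $1/q$. We take a diagonal matrix whose eigenvalues fill a much finer grid. Near it there are non-normal instances on which the output must avoid certain subspaces. These constraints extrapolate to the diagonal matrix. They force the label vectors to depend almost holomorphically on the eigenvalue, which is impossible for localized labels.

For $\|M\|\le1/2$, a fixed unit vector $\omega=U_0|0\rangle$, and $\Phi\perp\omega$, we use the oracles
$$U_M=\begin{pmatrix}M&\sqrt{I-MM^\dagger}\\ \sqrt{I-M^\dagger M}&-M^\dagger\end{pmatrix},\qquad U_\phi=e^{\Phi\omega^\dagger-\omega\Phi^\dagger}U_0 .$$
Let $\Psi(M,\Phi)$ be the final state of a circuit with $q\ge1$ queries. We write $\Psi(M)=\Psi(M,0)$.

**Lemma 9.** *As a function of real variables, $\Psi$ has $k$-th derivative of norm at most $C_kq^k$. Here $M$ carries the operator norm, $\Phi$ carries the Euclidean norm, and $C_k$ depends only on $k$.*

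*Proof.* The $k$-th derivative of each oracle is bounded by a constant depending only on $k$. For $U_M$ this follows from the power series of $\sqrt{1-x}$, and for $U_\phi$ from Duhamel's formula. Controls, adjoints, transposes and conjugates preserve these bounds. The Leibniz rule produces $q^k$ terms. Each is a product of unitaries and at most $k$ differentiated oracles. ∎

The first derivative already gives the optimality claimed in Theorem 2.

**Proposition 10.** *If $5\le\kappa\le1/(2\epsilon)$ and $\delta\le1/4$, then types $(1,0)$ and $(1,1)$ require $\Omega(\kappa/\epsilon)$ queries, even for real spectra.*

*Proof.* For $u\in\{2,5\}$, let
$$M_u=\epsilon\begin{pmatrix}0&\kappa\\u^2/\kappa&0\end{pmatrix}.$$
Its eigenvalues are $\pm u\epsilon$. Its eigenvectors are proportional to $(\kappa,\pm u)^T$ and have condition number $\kappa/u$. For both values of $u$, the state $|0\rangle$ is an input of type $(1,0)$, and $(|01\rangle+|10\rangle)/\sqrt2$ is an input of type $(1,1)$. The admissible labels for the two matrices are disjoint, while $\|M_2-M_5\|=21\epsilon/\kappa$. Apply Lemma 9 with $k=1$. ∎

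For the remaining bounds, fix integers $k\ge2$ and $m\ge10k$. Put
$$\mathcal G=\{x+iy:\ x,y\in\{0,\ldots,m-1\}\},\qquad h=10\epsilon/m,\qquad M_0=\mathrm{diag}(hz)_{z\in\mathcal G}.$$
Let $\Sigma=\{0,1,\ldots,k-1,i\}$ and $\mathcal G'=\{z:z+\Sigma\subset\mathcal G\}$. Define the divided difference
$$\nabla\psi(z)=\sum_{\zeta\in\Sigma}\frac{\psi(z+\zeta)}{\prod_{\zeta'\in\Sigma\setminus\{\zeta\}}(\zeta-\zeta')}.$$
It annihilates complex polynomials of degree less than $k$, and it serves as a discrete Cauchy–Riemann operator.

**Lemma 11.** *Suppose that, for each $z\in\mathcal G$, the vector $\psi(z)$ has its label supported within $\epsilon$ of $hz$. Suppose also that $\|\psi(z)\|\ge1/2$ on $\mathcal G'$. Then $\|\nabla\psi\|_{\ell^2(\mathcal G')}\ge c_k>0$, where $c_k$ depends only on $k$.*

*Proof.* Let $z_c$ be the centre of $\mathcal G$. Let $\Pi$ project onto the labels within $2\epsilon$ of $hz_c$, and extend $\varphi=\Pi\psi$ by zero to $\mathbb Z[i]$.

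For $|z-z_c|\le m/10$ we have $\varphi(z)=\psi(z)$, so $\|\varphi\|=\Omega(m)$. For $|z-z_c|>3m/10$ we have $\varphi(z)=0$. Hence $\nabla\varphi$ vanishes outside $\mathcal G'$, and it equals $\Pi\nabla\psi$ on $\mathcal G'$.

Take the Fourier transform in $x$. Up to a nonzero constant depending only on $k$, the operator $\nabla$ becomes
$$\hat\varphi(\xi,y+1)-a(\xi)\hat\varphi(\xi,y)$$
for some scalar function $a$. The rows $y=0$ and $y=m-1$ vanish. Apply Lemma 4 with $d=1$ to each $\xi$ and each component. This gives $\|\varphi\|\le C_km\|\nabla\varphi\|$, and the claim follows. ∎

We will replace the block of $M_0$ on $z+\Sigma$ by $h(zI+X)$, where $X$ is a bounded $(k+1)\times(k+1)$ matrix. The choice $X_0=\mathrm{diag}(\zeta)_{\zeta\in\Sigma}$ gives back $M_0$. When $\epsilon\le1/50$ and $m$ is large, all these matrices have norm at most $1/2$.

Let $\Delta$ be Hermitian with eigenvalues $0,\ldots,k$, and let $\kappa>1$. Perturbation theory of simple eigenvalues gives the following fact.

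> **(∗)** There is $\tau_0$, depending only on $k$, $\kappa$ and a bound on $\|X\|$, such that for $\tau\ge\tau_0$ the matrix $X+\tau\Delta$ has distinct eigenvalues, and its unit eigenvectors have condition number at most $\kappa$.

Different blocks may share an eigenvalue. We can remove this by shifting the blocks by small scalars, and the inequalities used below survive the limit. So both theorems below hold even if the eigenvalues of $M$ are promised to be distinct.

### 3.2 One eigenvector register

**Theorem 12.** *For every $\kappa>1$ and integer $k\ge2$, there are $c,\delta_0>0$ such that the following holds. For $\epsilon\le1/50$ and $\delta\le\delta_0$, in some dimension $n=O(\delta^{-2})$, every algorithm for type $(1,0)$ makes at least*
$$c\,\epsilon^{-1}\delta^{-1+1/k}$$
*queries.*

*Proof.* Constants depend only on $k$ and $\kappa$. The input is always $|\phi\rangle=m^{-1}\sum_{z\in\mathcal G}|z\rangle$. Correctness on $M_0$ gives admissible vectors $g(z)$ such that
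$$\Big\|\Psi(M_0)-m^{-1}\sum_zg(z)\otimes|z\rangle\Big\|\le\delta. \tag{5}$$

Divide $\mathcal G'$ into $2k$ classes according to $(x\bmod k,\ y\bmod2)$, and fix a class $\mathcal C$. The sets $z+\Sigma$ with $z\in\mathcal C$ are disjoint. Let $M(X)$ be obtained from $M_0$ by using the block $h(zI+X)$ on every one of them.

Let $\mathbf 1$ be the all-ones vector. Apply Gram–Schmidt to $\mathbf 1,X_0\mathbf 1,\ldots,X_0^k\mathbf 1$, obtaining $f_0,\ldots,f_k$. The functional $f_k^\dagger$ annihilates polynomials of degree less than $k$ on $\Sigma$, so it is a nonzero multiple of the divided difference. Let $F$ be the contraction that applies $f_k^\dagger$ to each block of $\mathcal C$ and discards the other coordinates.

In the basis $f_j$, the matrix $X_0$ is upper Hessenberg. Write $X_0=R+\sum_{j=1}^kL_j$, where $R$ is upper triangular and $L_j$ is a multiple of $f_jf_{j-1}^\dagger$. Put
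$$X(t,\tau)=R+\sum_{j=1}^kt_jL_j+\tau\sum_{j=0}^kj\,f_jf_j^\dagger,\qquad W(t,\tau)=F\,\Psi\big(M(X(t,\tau))\big).$$

Let $t\in\{0,1\}^k$ have some $t_j=0$, and let $\tau_0\le\tau\le k\tau_0$. The instance is valid by (∗). The span of $f_0,\ldots,f_{j-1}$ is invariant under $X(t,\tau)$ and contains $\mathbf 1$. So $F$ annihilates every eigenvector that occurs in $|\phi\rangle$, and hence every ideal output. Therefore
$$\|W(t,\tau)\|\le\delta. \tag{6}$$

Every polynomial $P(t,\tau)$ of degree less than $k$ satisfies
$$\sum_{t\in\{0,1\}^k}(-1)^{|t|}P(t,0)=0,\qquad\sum_{l=0}^k(-1)^l\binom klP(t,l\tau_0)=0 .$$
Thus $P(\mathbf 1,0)$ is a fixed linear combination of the values $P(t,l\tau_0)$ with $t\ne\mathbf 1$ and $1\le l\le k$. By Lemma 9 and Taylor's theorem, $W$ is within $C(qh)^k$ of such a polynomial on $[0,1]^k\times[0,k\tau_0]$. Since $X(\mathbf 1,0)=X_0$, inequality (6) gives
$$\|F\Psi(M_0)\|\le C\big(\delta+(qh)^k\big).$$

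Combine this with (5), sum over the classes, and apply Lemma 11. We obtain
$$\frac1m\le C'\big(\delta+(qh)^k\big).$$
Choose $m=\lfloor1/(2C'\delta)\rfloor$. Then $(qh)^k\ge\delta$ and $h=O(\epsilon\delta)$, which proves the theorem. ∎

### 3.3 Many unconjugated copies

**Theorem 13.** *For every $\kappa>1$ there are $c,\delta_0>0$ such that the following holds. Let $\epsilon\le1/50$, $\delta\le\delta_0$ and $p\ge1$. An algorithm that solves type $(p,0)$ in dimension $\lceil\delta^{-3/8}\rceil^2+1$ with $q\ge1$ queries has $pq\ge c\,\delta^{-1/8}$.*

We need a lemma about maps that hardly disturb tensor powers. Let $\mathcal H$ be the label and work space. Let $\mathcal L$ map $(\mathbb C^n)^{\otimes p}$ to $\mathcal H\otimes(\mathbb C^n)^{\otimes p}$. For a unit vector $v$, define
$$[\mathcal L](v)=(v^{\otimes p})^\dagger\mathcal Lv^{\otimes p}\in\mathcal H,\qquad\operatorname{leak}(\mathcal L,v)=\big\|\mathcal Lv^{\otimes p}-[\mathcal L](v)\otimes v^{\otimes p}\big\|.$$

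**Lemma 14.** *Let $\mathcal W\subset\mathbb C^3\subset\mathbb C^n$ be a two-dimensional subspace with orthonormal basis $e_1,e_2$.*

*(a) If $\mathcal L$ is antilinear and $\operatorname{leak}(\mathcal L,v)\le\eta$ for all unit $v\in\mathcal W$, then $\|[\mathcal L](e_1)\|\le3\eta$.*

*(b) If $\mathcal L$ is linear and satisfies the same bound, then $\|[\mathcal L](e_1)-[\mathcal L](e_2)\|\le4\pi p\eta$.*

*(c) Let the linear map $\mathcal L(X)$ depend antilinearly on $X\in\mathbb C^{3\times3}$. Suppose that $\operatorname{leak}(\mathcal L(X),v)\le\eta$ whenever $\|X\|\le2$ and $v$ is a unit eigenvector of $X$. Then the conclusion of (b) holds for $\mathcal L(X)$ whenever $\|X\|\le1$ and $X\mathcal W\subset\mathcal W$.*

*Proof.* Put
$$v_\zeta=e_1+\zeta e_2,\qquad u=\frac1p\sum_{l=1}^pe_1^{\otimes(l-1)}\otimes e_2\otimes e_1^{\otimes(p-l)},\qquad\mu_\zeta=u^\dagger-\zeta\,(e_1^{\otimes p})^\dagger .$$
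The functional $\mu_\zeta$ annihilates $v_\zeta^{\otimes p}$. On the circle $|\zeta|=p^{-1/2}$ we have $\|\mu_\zeta\|=\sqrt{2/p}$ and $\|v_\zeta^{\otimes p}\|\le\sqrt e$. So a leak of at most $\eta$ at $v_\zeta/\|v_\zeta\|$ implies
$$\|\mu_\zeta\mathcal Lv_\zeta^{\otimes p}\|\le3\eta/\sqrt p. \tag{7}$$

(a) Here $\mathcal Lv_\zeta^{\otimes p}$ is a polynomial in $\bar\zeta$. Multiply the vector in (7) by $\bar\zeta$ and average over the circle. The result is $-[\mathcal L](e_1)/p$, and its norm is at most $3\eta/p$.

(b) Since $u\perp e_1^{\otimes p}$, every orthonormal basis $e_1,e_2$ of $\mathcal W$ satisfies
$$\|u^\dagger\mathcal Le_1^{\otimes p}\|\le4\eta. \tag{8}$$
We use only this consequence of the hypothesis. Let $H(\zeta)=[\mathcal L](v_\zeta/\|v_\zeta\|)$. Then $\bar\partial H(0)=p\,u^\dagger\mathcal Le_1^{\otimes p}$. Changes of orthonormal basis act transitively on the Riemann sphere, by holomorphic isometries of $|d\zeta|/(1+|\zeta|^2)$. Hence
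$$\|\bar\partial H(\zeta)\|\le\frac{4p\eta}{1+|\zeta|^2}.$$
On the circle $\zeta=\varrho e^{i\theta}$, the $\varrho$-derivative of the mean of $H$ equals the mean of $2e^{-i\theta}\bar\partial H$. Integrating from $0$ to $\infty$ gives $\|H(\infty)-H(0)\|\le4\pi p\eta$.

(c) It suffices to prove (8) for $\mathcal L(X)$ in an arbitrary orthonormal basis of $\mathcal W$. The matrix $e_2e_2^\dagger-\zeta e_2e_1^\dagger$ annihilates $v_\zeta$. So (7) holds for
$$\mathcal L(e_2e_2^\dagger)-\bar\zeta\,\mathcal L(e_2e_1^\dagger).$$
For fixed $Y$, the vector $\mu_\zeta\mathcal L(Y)v_\zeta^{\otimes p}$ is a polynomial in $\zeta$. Multiplying by $\zeta$ and averaging therefore gives $\|u^\dagger\mathcal L(e_2e_1^\dagger)e_1^{\otimes p}\|\le3\eta$.

Now write $X=X'+\alpha e_2e_1^\dagger$ with $\alpha=e_2^\dagger Xe_1$. Then $|\alpha|\le1$, $\|X'\|\le2$, and $e_1$ is an eigenvector of $X'$. The term $X'$ contributes at most $\eta$, which proves (8). ∎

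*Proof of Theorem 13.* Constants depend only on $\kappa$. Take $k=2$ and $m=\lceil\delta^{-3/8}\rceil$, so that $h\le1/m$. Suppose that $pq\le c\,\delta^{-1/8}$ for a small constant $c$. Put $\eta=q\sqrt\delta+q^3h^2$. Then
$$pm\eta\le2c+c^3,\qquad q^2h\le c^2. \tag{9}$$
Add one orthogonal eigenvector $|*\rangle$, with eigenvalue $-1/4$, to every matrix. Take $\omega=|*\rangle^{\otimes p}$.

*Linearizing in the input.* Let $Q$ project the system registers onto $(\mathbb C^{\mathcal G})^{\otimes p}$. Write the derivative of $Q\Psi(M,\Phi)$ at $\Phi=0$ as $\mathcal L_M\Phi+\mathcal L'_M\Phi$, with $\mathcal L_M$ linear and $\mathcal L'_M$ antilinear.

Let $M$ be a valid instance with a unit eigenvector $v\perp|*\rangle$. Use the inputs $\Phi=0$, $\gamma v^{\otimes p}$ and $i\gamma v^{\otimes p}$, where $\gamma=\sqrt\delta/q$. The $Q$-parts of their ideal outputs are $0$, $(\sin\gamma)g_0\otimes v^{\otimes p}$ and $(\sin\gamma)g_1\otimes v^{\otimes p}$, for admissible unit vectors $g_0,g_1$. By Lemma 9, up to errors $O(\delta/\gamma+q^2\gamma)=O(q\sqrt\delta)$,
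$$\mathcal L_Mv^{\otimes p}=\tfrac12(g_0-ig_1)\otimes v^{\otimes p},\qquad\mathcal L'_Mv^{\otimes p}=\tfrac12(g_0+ig_1)\otimes v^{\otimes p}. \tag{10}$$
For $M=M_0$ and $v=|z\rangle$, call these two label vectors $\psi(z)$ and $\psi'(z)$. Their labels lie within $\epsilon$ of $hz$, and $\|\psi(z)+\psi'(z)\|=1$.

*Linearizing in the matrix.* Fix $z\in\mathcal G'$. Let $M(X)$ have the block $h(zI+X)$ on the single triangle $z+\{0,1,i\}$. For bounded $X$, Lemma 9 gives
$$\mathcal L_{M(X)}=\mathcal L^0+\mathcal L^+(X)+\mathcal L^-(X)+O(q^3h^2), \tag{11}$$
where $\mathcal L^+$ is linear in $X$ and $\mathcal L^-$ is antilinear in $X$.

Let $\|X\|\le2$, and let $v$ be a unit eigenvector of $X$. Choose $\Delta$ in (∗) with $\Delta v=0$. Then $X+\tau_0\Delta$ and $X+2\tau_0\Delta$ give valid instances with eigenvector $v$. Every real-affine function $P$ satisfies
$$P(X)=2P(X+\tau_0\Delta)-P(X+2\tau_0\Delta).$$
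So by (10), the affine part of (11) has leak $O(\eta)$ at $v$. Replace $X$ by $e^{i\theta}X$ and take Fourier coefficients in $\theta$. It follows that each of $\mathcal L^0$, $\mathcal L^+(X)$ and $\mathcal L^-(X)$ has leak $O(\eta)$ at $v$.

The same argument shows that $\mathcal L'_{M(0)}$ has leak $O(\eta)$ at every unit vector of the block. Moreover, $\|\mathcal L'_{M_0}-\mathcal L'_{M(0)}\|=O(q^2h)$. Lemma 14(a) then gives $\|\psi'(z)\|=O(\eta+q^2h)$. By (9), this is at most $1/2$ for small $c$. Hence $\|\psi(z)\|\ge1/2$.

*The Cauchy–Riemann equation.* Index the basis of the block by $\zeta\in\{0,1,i\}$. In this paragraph, all equalities hold up to $O(p\eta)$. By Lemma 14(b) and (c), the vectors $[\mathcal L^0](|\zeta\rangle)$ and $[\mathcal L^-(X_0)](|\zeta\rangle)$ do not depend on $\zeta$.

Let $\Pi_\xi=|\xi\rangle\langle\xi|$. It vanishes on the span of the other two basis vectors. So Lemma 14(b) gives vectors $a_\xi,b_\xi\in\mathcal H$ with
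$$[\mathcal L^+(\Pi_\xi)](|\zeta\rangle)=a_\xi+\mathbf 1_{\zeta=\xi}\,b_\xi .$$
Applying the same lemma to $I=\sum_\xi\Pi_\xi$ shows that the three vectors $b_\xi$ equal a common vector $b$. Since $\mathcal L^+$ is complex-linear,
$$[\mathcal L^+(X_0)](|\zeta\rangle)=\sum_\xi\xi a_\xi+\zeta b .$$

By (10) and (11), $\psi(z+\zeta)$ is thus within $O(p\eta)$ of a complex-affine function of $\zeta$. So $\|\nabla\psi(z)\|=O(p\eta)$ for every $z\in\mathcal G'$. Lemma 11 now gives $pm\eta=\Omega(1)$. For small $c$, this contradicts (9). ∎

**Remark 15.** Theorem 13 uses the requirement that all $p$ copies be returned, as both registers are in Theorem 1. If spare copies may be destroyed, then $O(\epsilon^{-2}\log(2\kappa/\delta))$ of them suffice. Coherent Hadamard tests on them estimate $\langle E_j|M|E_j\rangle=\lambda_j$, and (4) controls the tails.

**Remark 16.** The preparation of paired states is left open in [1]. For $\kappa>1$, no query bound independent of the spectral gap exists, even for $n=2$.

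To see this, identify paired states with matrices $E\,\mathrm{diag}(\beta)E^\dagger$. The paired subspaces of the Pauli matrices $X$ and $Z$ intersect in the multiples of $I$. The paired subspace of a non-normal diagonalizable matrix does not contain $I$. Choose such a matrix with eigenvector condition number at most $\kappa$. Every unit vector, with or without a work register, is then at a distance of at least $c(\kappa)>0$ from one of the three subspaces.

Multiply the three matrices by a small number $h$. By Lemma 9, the three outputs of a $q$-query circuit differ by $O(qh)$. So preparing any paired state to a small constant error needs $\Omega(1/h)$ queries.

## 4 Conclusions

The conjugate register of [1] has a precise role. It supplies $\overline\lambda_j$ as an eigenvalue of a second commuting matrix, and this makes the cost polylogarithmic in $1/\delta$. Without it the cost is at least polynomial in $1/\delta$, even for eigenvectors that are nearly orthogonal. Polylogarithmically many unconjugated copies do not change this if they must be returned.

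Some questions remain. For paired inputs, our bounds $\Omega(\kappa/\epsilon)$ and $\widetilde O(\kappa^2/\epsilon)$ differ by a factor of $\kappa$. The exponent $1/8$ in Theorem 13 has not been optimized. We also do not know whether a constant number of unconjugated copies helps when they may be destroyed.

## Appendix A. A window with small Fourier tails

**Lemma 17.** *Let $T\ge1$ be an integer, and let $w(\tau)=e^{-|\tau|/T}$ on $\mathbb Z$. There is an even function $\tilde w$ with $w/3\le\tilde w\le3w$ such that, for $|\omega|\le\pi$,*
$$\Big|\sum_{|\tau|<N}\tilde w(\tau)e^{i\tau\omega}\Big|\le3Te^{-T^2\omega^2/4}+12Te^{-N/T}.$$

*Proof.* Let $Y$ be a sum of $T^2$ independent variables, each taking the values $-1,0,1$ with probabilities $1/4,1/2,1/4$. Put $\tilde w(\tau)=\mathbb E\,w(\tau-Y)$. Then
$$e^{-1/\sqrt2}\le\mathbb E\,e^{-|Y|/T}\le\frac{\tilde w(\tau)}{w(\tau)}\le\mathbb E\,e^{|Y|/T}\le2\cosh^{2T^2}\!\Big(\frac1{2T}\Big)\le2e^{1/4}.$$
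The first inequality follows from Jensen's inequality and $\mathbb EY^2=T^2/2$.

The full Fourier series of $\tilde w$ is that of $w$ times $\cos^{2T^2}(\omega/2)$. The first factor has modulus at most $\sum_\tau w(\tau)\le3T$, and the second is at most $e^{-T^2\omega^2/4}$. The terms with $|\tau|\ge N$ contribute at most $12Te^{-N/T}$. ∎
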